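# Design-free estimation of the variance explained by principal components

Claude

*Autonomous unpublished manuscript*

**Summary.** Measured in sample, the variance explained by the first $r$ principal components of $n$ observations can be biased by an amount of order $\sqrt{r/n}$. This paper determines the worst-case accuracy of its leave-one-out estimator. We assume only a zero-mean i.i.d. sample with finite fourth moments, scaled so that $\mathrm E\|x\|^4=1$. The dimension, the variance matrix, its eigenvalue gaps and the dependence between coordinates are arbitrary. Near-ties between sample eigenvalues are resolved at a polynomially small tolerance. Up to logarithmic factors, the worst-case root mean squared error is $(rn)^{-1/4}$ for $n^{1/3}\le r\le n$, and the worst-case mean absolute error over all $r$ is $n^{-1/3}$. Both orders are attained by categorical data, where the problem is that of Good and Turing. As applications, we estimate the explained variance for all $r\le n$ simultaneously, and we obtain an oracle inequality for order-preserving estimators of the precision matrix.

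**Keywords:** Variance matrices, principal components, cross-validation, Good–Turing estimator, eigenvalue shrinkage, U-statistics.

## 1 Introduction

How much of the variance of a new observation will the sample principal components explain? The answer determines how many components should be kept. It also determines the eigenvalues that should be attached to the sample eigenvectors when estimating a variance matrix. The sample eigenvalues overstate it, because the same data choose the directions and measure their variances.

Abadir, Distaso, and Žikeš (2014) proposed a design-free remedy. They compute eigenvectors from $m$ observations and variances from the other $n-m$, average over splits, and match the results by rank to the eigenvectors of the whole sample. Their mean-square theory lets the dimension $k$ grow only as $o(\sqrt n)$. This leaves open whether held-out variances can be transferred by rank for every distribution and every dimension.

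One strand of the literature bounds the error of the in-sample estimator. For bounded data, Shawe-Taylor et al. (2005) and Blanchard, Bousquet, and Zwald (2007) give dimension-free bounds of order $\sqrt{r/n}$. Faster rates for the reconstruction error use conditions on the spectrum; see Reiß and Wahl (2020). In general the in-sample estimator is inconsistent when $r$ is proportional to $n$.

A second strand removes the bias by random matrix theory. Ledoit and Péché (2011) and Ledoit and Wolf (2012) treat linear transformations of independent variates, with $k$ proportional to $n$ and a bounded spectrum. Latimer and Robinson (2023) and Lin and Pan (2024) give rates in such models. Sample splitting is analysed in related models by Lam (2016) and by Lamrani, Bongiorno, and Potters (2025). Recent local laws allow dependent coordinates but require quadratic forms to concentrate (Fan et al., 2026; Ma and Misiakiewicz, 2026).

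A third route is the theory of cross-validation for stable algorithms (Feldman and Vondrák, 2018; Bousquet, Klochkov, and Zhivotovskiy, 2020). Its assumption of uniform stability fails here, since one observation can change an eigenvector completely. Bartz (2016) found that leave-one-out eigenvalues work well after isotonic regression, and identified this instability as the obstacle to a theory.

One special case has long been understood without any model. For categorical data, the sample eigenvalues are frequencies and the explained variance is the total probability of the most frequent categories. Leaving one out then leads to the estimator of Good (1953), analysed by McAllester and Schapire (2000). Drukh and Mansour (2005) showed that its error for the categories seen $c\ge1$ times is at most of order $c^{1/4}/\sqrt n+c/n$, up to logarithms.

In this paper, we prove that a bound of this same form, with $c=n/r$, holds for the first $r\le n$ principal components of *every* distribution with finite fourth moments. The only qualification is a tolerance for near-ties, which enters through its logarithm. The resulting error, $(rn)^{-1/4}$ for $n^{1/3}\le r\le n$, cannot be improved for this estimator apart from logarithms. In the worst case, therefore, cross-validation becomes more accurate over this range as components are added, while the in-sample estimator becomes less so. When $r$ is proportional to $n$, it reaches the parametric rate up to logarithms.

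Section 2 defines the estimator and states its properties. Section 3 gives two applications, and Section 4 concludes. The proofs are in the Appendix.

## 2 The estimator

We first give the setup and the idea of the proof. We then state the error bound, show that it is sharp, and allow for an unknown mean.

### 2.1 The setup and the main idea

Let $x_1,\dots,x_n$, with $n\ge4$, be i.i.d. copies of a $k$-vector $x$ with mean zero and variance matrix $\Sigma$, possibly singular. Assume that
$$\sigma:=(\mathrm E\|x\|^4)^{1/2}\in(0,\infty).$$
If each coordinate has kurtosis at most $\kappa$, then $\operatorname{tr}\Sigma\le\sigma\le\sqrt\kappa\operatorname{tr}\Sigma$. Errors in units of $\sigma$ can then be read as errors in the proportion of variance explained. Write
$$A_n:=\sum_{j=1}^n x_jx_j',\qquad A_{-j}:=A_n-x_jx_j',\qquad \widehat\Sigma:=A_n/n .$$

Since the distribution is arbitrary, we need a rule for ties. For a positive semidefinite $A$, a width $D>0$ and $\rho\in[0,k]$, define
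$$f_{t,D}(\lambda):=\min\{1,\max\{0,(\lambda-t)/D\}\},\qquad \Pi_{\rho,D}(A):=f_{t,D}(A), \tag{1}$$
where $t$ is chosen to make the trace equal to $\rho$. This matrix is the Frobenius projection of $A/D$ onto the convex set $\{0\preceq \Pi\preceq I,\ \operatorname{tr}\Pi=\rho\}$; see Vu et al. (2013).

Fix a nonrandom tolerance $0<\delta\le\sigma/n$, and put
$$\Pi_r:=\Pi_{r,\delta},\qquad \ell:=\log(\sigma/\delta).$$
Whenever the $r$-th and $(r+1)$-th largest eigenvalues of $A$ differ by at least $\delta$, the matrix $\Pi_r(A)$ is exactly the usual projector on the first $r$ eigenvectors. Otherwise, nearly tied eigenvectors share the last places. Even $\delta=\sigma n^{-100}$ gives $\ell=O(\log n)$.

The explained variance, its in-sample estimator and its leave-one-out estimator are
$$V_r:=\operatorname{tr}\big(\Sigma\,\Pi_r(A_n)\big),\qquad \widehat V_r:=\operatorname{tr}\big(\widehat\Sigma\,\Pi_r(A_n)\big),\qquad \widetilde V_r:=\frac1n\sum_{j=1}^n x_j'\Pi_r(A_{-j})x_j. \tag{2}$$
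The target $V_r$ is random: it refers to the components actually computed from the whole sample. Apart from ties and de-meaning, $\widetilde V_r$ is the sum of the first $r$ eigenvalue estimates of Abadir, Distaso, and Žikeš (2014), averaged over all splits with $m=n-1$.

The variance of $\widetilde V_r$ is governed by the product of two influences: that of $x_1$ on the score of $x_2$, and that of $x_2$ on the score of $x_1$. Either can be large. We bound their expected product by two factors:

- the variance carried by one component near the cut-off, which is roughly $\sigma/r$ at most;
- the amount by which an observation raises its own score when it joins the sample.

The second factor is essentially the bias of the in-sample estimator, which is of order $\sigma\sqrt{r/n}$ at most. This takes the place of an eigenvalue gap: if eigenvalues clustered enough to make cross-validation unstable, principal components would overfit more than they can. The product of the two factors is $\sigma^2/\sqrt{rn}$.

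### 2.2 Properties of the estimator

Throughout, $C$ and $c$ denote positive absolute constants.

**Proposition 1** *For every $k$, every distribution as above and every $1\le r\le k$,*
$$\mathrm E(\widetilde V_r-V_r)^2\le C\ell^{11}\sigma^2\left(\frac1{\sqrt{rn}}+\frac1{r^2}+\frac1n\right) \tag{3}$$
*and*
$$\mathrm E|\widetilde V_r-V_r|\le C\sigma\sqrt{r/n}. \tag{4}$$
*In particular, for $r\le n$,*
$$\mathrm E|\widetilde V_r-V_r|\le C\ell^6\sigma\min\big\{(r/n)^{1/2},\,(rn)^{-1/4}\big\}, \tag{5}$$
*and the mean absolute error is at most $C\ell^6\sigma n^{-1/3}$ for every $r$.*

No constant depends on $k$ or on $\Sigma$. The result covers pervasive factors, sparse and discrete data, and projections with arbitrarily large kurtosis. The power of $\ell$ has not been optimized. The powers of $r$ and $n$ are sharp in the following sense.

**Proposition 2** *Let $r\le n$ and $k=2r$. Let $x$ be uniform on the signed coordinate vectors $\pm e_1,\dots,\pm e_k$ with probability $p$, and zero otherwise.*

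1. *If $p=1/2$, then $\mathrm E(\widetilde V_r-V_r)^2\ge c(rn)^{-1/2}$ and $\mathrm E(\widehat V_r-V_r)\ge c\sqrt{r/n}$.*
2. *If $p=1/2$ and $r\le cn^{1/3}$, then $\mathrm E|\widetilde V_r-V_r|\ge c\sqrt{r/n}$.*
3. *Every estimator of $V_r$ has mean absolute error at least $c/\sqrt n$ for some $p\in[1/2,3/4]$.*

Up to powers of $\ell$, categorical data are thus least favourable for $\widetilde V_r$. This holds in mean square for $n^{1/3}\le r\le n$, and in mean absolute error for $r\le cn^{1/3}$. Part 3 shows that $\widetilde V_r$ is minimax among all estimators, up to powers of $\ell$, when $r\le n$ is proportional to $n$.

The choice $m/n\to\gamma<1$, which Abadir, Distaso, and Žikeš (2014) derive for small $k$, cannot give such a result. Let $x$ be uniform on $\pm e_1,\dots,\pm e_n$, take $r=n$, and let $k\to\infty$. The held-out estimate based on $m$ training observations has limiting mean $1-(1-1/n)^m$, whereas $\mathrm EV_n\to1-(1-1/n)^n$. The difference does not vanish unless $m/n\to1$.

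When the mean is unknown, de-mean each of $A_n$ and $A_{-j}$ by the mean of its own observations. Replace $x_j$ in (2) by $x_j-\bar x_{-j}$, where $\bar x_{-j}$ is the mean of the other observations, and define $\sigma$ from $x-\mathrm Ex$.

**Proposition 3** *With these changes, (5) holds whatever the mean of $x$.*

## 3 Applications

In this section the mean is again taken to be zero.

### 3.1 Data-dependent choice of the number of components

In practice, $r$ is chosen after looking at the data, so a simultaneous bound is needed. We cross-validate on a grid of ranks and use the sample eigenvalues in between. Given a grid containing $0$, let $g$ be its largest point not exceeding $r$, and set
$$\overline V_r:=\widetilde V_g+\widehat V_r-\widehat V_g,\qquad M:=\max_{r\le\min\{k,n\}}|\overline V_r-V_r|. \tag{6}$$

**Proposition 4** *For the grid $\{i\lceil n^{1/2}\rceil\}_{i\ge0}$, we have $\mathrm EM\le C\ell^6\sigma n^{-1/4}$. If $\|x\|^2\le B$ almost surely, then the grid $\{i^2\lceil n^{1/3}\rceil\}_{i\ge0}$ gives $\mathrm EM\le C\ell^6Bn^{-1/3}$.*

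These bounds apply to any selected rank $\widehat r\le\min\{k,n\}$, however it depends on the data.

### 3.2 Precision matrices

Abadir, Distaso, and Žikeš (2014) end by raising the problem of optimizing a loss for $\Sigma^{-1}$ without assuming normality. Let $\Sigma$ be positive definite, and take the entropy loss
$$\mathcal L(\Omega):=\operatorname{tr}(\Omega\Sigma)-\log\det(\Omega\Sigma)-k.$$
Let $\widehat P$ contain the eigenvectors of $A_n$, in decreasing order of eigenvalue. For $a>0$, let $\mathcal W$ consist of the matrices $\widehat P\operatorname{diag}(w_1,\dots,w_k)\widehat P'$ such that:

- $0<w_1\le\dots\le w_k\le1/a$;
- $w_r=w_{r+1}$ whenever the corresponding eigenvalues of $A_n$ differ by less than $\delta$.

Using the first grid of Proposition 4, let $\widetilde\Omega$ minimize over $\mathcal W$ the convex criterion
$$w_k\operatorname{tr}\widehat\Sigma-\sum_{r\le\min\{k-1,n\}}(w_{r+1}-w_r)\overline V_r-\sum_{i=1}^k\log w_i. \tag{7}$$

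**Proposition 5** *We have* $\ \mathrm E\big[\mathcal L(\widetilde\Omega)-\min_{\Omega\in\mathcal W}\mathcal L(\Omega)\big]\le C\ell^6\sigma n^{-1/4}/a.$

The benchmark is chosen with knowledge of both the sample and $\Sigma$. The cap $1/a$ does not affect it if $a$ is at most the smallest eigenvalue of $\Sigma$. If the coordinates have fourth moments at most $\kappa$, the excess loss per dimension is at most $C\ell^6\sqrt\kappa\,n^{-1/4}/a$. This needs no bound on $k/n$ or on the largest eigenvalue.

## 4 Conclusion

For zero-mean i.i.d. data with finite fourth moments, cumulated leave-one-out variances can be transferred by rank to the eigenvectors of the whole sample, in any dimension and for any variance matrix. Up to logarithms of the tolerance, the worst-case orders that we obtain are already those of categorical data.

Two questions remain. We have not shown that $\widetilde V_r$ is minimax when $1\ll r\ll n$, where another estimator might come closer to $n^{-1/2}$. Nor do we claim that the rates of Section 3 are sharp.

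## Appendix: Proofs

Rescale so that $\sigma=1$. Then $\operatorname{tr}\Sigma\le1$, $\delta\le1/n$, $\ell\ge\log n$ and $\mathrm E\|\widehat\Sigma-\Sigma\|_F^2\le1/n$. The symbol $\lesssim$ denotes inequality up to an absolute constant, in the positive semidefinite order for matrices. We write $\mathrm E_y$ for expectation over $y$ alone, and $A^x:=A+xx'$.

For fixed $D$, the matrix $\Pi_{\rho,D}(A)$ increases with $\rho$, and its squared Frobenius norm is at most $\rho$. Set it equal to $I$ for $\rho>k$. For $0<\rho\le k$, let $t_{\rho,D}(A)$ be the largest admissible $t$ in (1). It lies in $[-D,\operatorname{tr}A/\rho]$. Monotonicity of projections onto convex sets and interlacing give, respectively,
$$x'\Pi_{\rho,D}(A^x)x\ge x'\Pi_{\rho,D}(A)x,\qquad 0\le\operatorname{tr}f_{t,D}(A^x)-\operatorname{tr}f_{t,D}(A)\le1. \tag{8}$$

**Lemma 1** *Let $A$ be the sum of $m\in\{n-2,n-1,n\}$ of the matrices $x_jx_j'$. For $B\ge1$, let $\Sigma_B:=\mathrm E[xx'1\{\|x\|^2\le B\}]$, and let $\widehat\Sigma_B$ be its sample version from these $m$ observations. There is an absolute $C_0$ such that, for $\tau\ge C_0B\log n/n$, with probability at least $1-Cn^{-2}$,*
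$$\pm(\widehat\Sigma_B-\Sigma_B)\preceq\frac12\Big(\frac{C_0B\log n}{n\tau}\Big)^{1/2}(\Sigma_B+\tau I). \tag{9}$$
*Moreover, on an event $\mathcal E$ determined by $A$ and of probability at least $1-C/n$,*
$$\operatorname{tr}A\le2n,\qquad \Sigma_B\lesssim\frac{A+B\ell I}{n}\ \text{ for all }B\ge1,\qquad \Sigma\lesssim\frac{A+\sqrt n\,\ell I}{n}. \tag{10}$$

**Proof.** We use the following inequality (Tropp, 2015, Theorem 7.7.1). Let $Y$ be a sum of independent centred symmetric matrices with eigenvalues at most $R$, and let $\mathrm EY^2\preceq W$. Then, for $u\ge\|W\|^{1/2}+R/3$,
$$\Pr(\lambda_{\max}(Y)\ge u)\le4\,\frac{\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{u^2/2}{\|W\|+Ru/3}\Big).$$
Apply it to $Y=\pm(\Sigma_B+\tau I)^{-1/2}(\widehat\Sigma_B-\Sigma_B)(\Sigma_B+\tau I)^{-1/2}$, with
$$R=B/(m\tau),\qquad W=R\{\Sigma_B(\Sigma_B+\tau I)^{-1}+e_1e_1'\}.$$
Here $R\le\|W\|\le2R$ and $\operatorname{tr}W/\|W\|\le1+1/\tau$. This gives (9) for large $C_0$.

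Taking the smallest $\tau$ and a union bound over dyadic $B\le2n$ gives the middle claim of (10) for $B\le n$. For $B>n$ it is trivial. The last claim follows from $\Sigma\preceq\Sigma_{\sqrt n}+n^{-1/2}I$, and the first from Chebyshev's inequality. □

We next recall some identities of rank-one perturbation theory (see Simon, 2005). For $z=s+\mathrm i\eta$ with $\eta>0$, put
$$G(z):=(A-zI)^{-1},\quad q_x(z):=x'G(z)x,\quad b(z):=y'G(z)x,\quad c_x(z):=\min\{1,|q_x(z)|\}.$$
Replacing $A$ by $A^x$ changes $y'Gy$ by $-b^2/(1+q_x)$. Also,
$$\eta\|Gx\|^2=\operatorname{Im}q_x\le|1+q_x|,\qquad \eta\|A^{1/2}Gx\|^2=\operatorname{Im}(zq_x)\le|z||1+q_x|.$$
These quantities are also at most $|q_x|$ and $|z||q_x|$, respectively, and $|1+q_x|\ge1/2$ when $|q_x|\le1/2$. Hence, for $K\ge0$,
$$\frac{\eta\|(A+KI)^{1/2}Gx\|^2}{|1+q_x|}\le2(|z|+K)c_x\le2\{(|s|+K)c_x+\|x\|^2\}, \tag{11}$$
where the last step uses $\eta c_x\le\|x\|^2$.

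**Lemma 2** *Let $A\succeq0$, $D\ge\delta$, $0<\rho\le k$ and $t=t_{\rho,D}(A)$. There is $t_x\in[t,t+\|x\|^2]$ with $\Pi_{\rho,D}(A^x)=f_{t_x,D}(A^x)$. The matrix $Q_x:=f_{t,D}(A)-f_{t_x,D}(A)$ is positive semidefinite with trace at most 1. The difference $\Delta_x:=\Pi_{\rho,D}(A^x)-\Pi_{\rho,D}(A)$ satisfies*
$$|y'\Delta_xy|\lesssim\int\frac{\eta|b(z)|^2}{|1+q_x(z)|}\,\mu_x(\mathrm dz)+y'Q_xy+\|y\|^2\Big(\frac1n+\frac{\|x\|^2}{n^2}\Big), \tag{12}$$
*where $\mu_x$ is the measure $\mathrm ds\,\mathrm d\eta/(D\eta)$ on $[t_x,t_x+D]\times[\delta/n^2,n^2]$, whose mass is at most $5\ell$.*

*If $y$ is random with $\mathrm E\|y\|^2\le1$ and $\mathrm Eyy'\lesssim(A+KI)/n$, where $K\ge1$, then*
$$\mathrm E_y|y'\Delta_xy|\lesssim\ell\,(|t|+D+\|x\|^2+K)/n. \tag{13}$$

**Proof.** The claims on $t_x$ and $Q_x$ follow from $A\preceq A^x\preceq A+\|x\|^2I$ and (8). We have
$$\Delta_x=f_{t_x,D}(A^x)-f_{t_x,D}(A)-Q_x.$$
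The function $f_{t_x,D}$ is the average of $1\{\lambda>s\}$ over $s\in[t_x,t_x+D]$. With $\eta_0:=\delta/n^2$, replace this indicator by
$$\frac12+\frac1\pi\arctan\frac{\lambda-s}{\eta_0}=\frac12+\frac1\pi\int_{\eta_0}^\infty\operatorname{Re}\frac1{\lambda-s-\mathrm i\eta}\,\mathrm d\eta.$$
This convolves $f_{t_x,D}$ with a Cauchy density of scale $\eta_0$, and so changes it uniformly by at most $C(\eta_0/D)^{1/2}\le C/n$. The resolvents of $A$ and $A^x$ differ in norm by at most $\|x\|^2/\eta^2$, which bounds the part $\eta>n^2$. This proves (12).

For (13), note that $\mathrm E_y|b|^2\lesssim\|(A+KI)^{1/2}Gx\|^2/n$ and apply (11). Also, $Q_x$ vanishes on eigenvalues above $t_x+D$, so $\operatorname{tr}(AQ_x)\le|t|+\|x\|^2+D$. □

The next lemma bounds the amount by which an observation raises its own score. Define
$$O_{\rho,D}(x):=x'\{\Pi_{\rho+3,D}(A^x)-\Pi_{\rho-2,D}(A)\}x,$$
which is nonnegative by (8).

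**Lemma 3** *Let $A=\sum_{j\ge3}x_jx_j'$ and $x=x_1$. For $4\le\rho\le2n$ and $\delta\le D\le8n/\rho$,*
$$\mathrm EO_{\rho,D}(x)\lesssim\sqrt{\rho/n}+\ell^2(\rho^{-1}+n^{-1/2}). \tag{14}$$

**Proof.** Write $\Pi^+:=\Pi_{\rho+3,D}(A^x)$. By exchangeability and Cauchy–Schwarz,
$$\mathrm E\,x'\Pi^+x=\frac{\mathrm E\operatorname{tr}(A^x\Pi^+)}{n-1}\le\mathrm E\operatorname{tr}(\Sigma\Pi^+)+\sqrt{\frac{\rho+3}{n-1}}.$$
By (10) and (13), the contribution of $\mathcal E$ to the expectation of $\operatorname{tr}[\Sigma\{\Pi^+-\Pi_{\rho+3,D}(A)\}]$ is $\lesssim\ell^2(\rho^{-1}+n^{-1/2})$.

The matrix $\Pi_{\rho+3,D}(A)-\Pi_{\rho-2,D}(A)$ is positive semidefinite with trace at most 5. On $\mathcal E$ it vanishes on eigenvalues above $12n/\rho$, so (10) gives the same bound for its inner product with $\Sigma$. The complement of $\mathcal E$ contributes $O(1/n)$. □

The following deterministic lemma replaces a gap condition. Fix $A\succeq0$ and $r\ge8$, and put
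$$t:=t_{r,\delta}(A),\qquad T:=1+|t|.$$
Let $t^*$ be the largest point of $[t,t+T]$ with $\operatorname{tr}f_{t^*,\delta}(A)\ge r-1$, and let $J:=[t,t^*+\delta]$. Let $\mathcal G$ be the nonrandom set of pairs $(\rho,D)$ such that:

- $\rho=r$, or $\rho=r\pm r2^j$ for an integer $j$ with $r2^j\ge1$;
- $r/2\le\rho\le2n$;
- $D\in\{\delta,2\delta,4\delta,\dots\}$ and $D\le8n/\rho$.

This set has $O(\ell^2)$ elements. Define
$$\varepsilon(x):=\delta+\frac{\|x\|^4}{T}+\sum_{(\rho,D)\in\mathcal G}\frac{n}{\rho T}\,O_{\rho,D}(x).$$

**Lemma 4** *Suppose that $\operatorname{tr}A\le2n$ and $T>4$. For every $x$ and every $z=s_0+\mathrm i\eta$ with $s_0\in J$ and $\eta>0$,*
$$c_x(z)\lesssim\min\{1,\sqrt{\varepsilon(x)/\eta}\},\qquad \eta\operatorname{Im}q_x(z)\lesssim\varepsilon(x)+\sqrt{\eta\,\varepsilon(x)}. \tag{15}$$

**Proof.** Let $H_s(A)$ be the projector on the eigenvalues above $s$, and put
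$$\omega(s):=x'\{H_s(A^x)-H_s(A)\}x.$$
Since $H_s(A)$ maximizes $\operatorname{tr}\{(A-sI)\Pi\}$ over $0\preceq\Pi\preceq I$, adding the optimality inequalities for $A$ and $A^x$ gives $\omega\ge0$.

For smooth $\phi$ we have $x'\{\phi(A^x)-\phi(A)\}x=\int\omega\,\mathrm d\phi$. The choice $\phi(s)=s$ gives $\int\omega(s)\,\mathrm ds=\|x\|^4$. The choice $\phi(s)=1/(s-z)$ gives
$$\frac{\eta|q_x(z)|^2}{|1+q_x(z)|}\le\int\frac{\eta\,\omega(s)}{|s-z|^2}\,\mathrm ds. \tag{16}$$

We claim that the average of $\omega$ over $I_0:=[s_0-D,s_0+D]$ is $\lesssim\varepsilon(x)$ for every $D\in\{\delta,2\delta,4\delta,\dots\}$. For $D>T/16$, this follows from the value of $\int\omega$.

Let $D\le T/16$, and put $\nu(s):=\operatorname{tr}H_s(A)-r$. This function is nonincreasing. It is at least $-1$ to the left of $I_0$, because $s_0-D\le t^*$. It is at most $0$ to the right of $I_0$, because $s_0+D\ge t+\delta$.

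Let $\bar\nu\ge-r$ be the average of $\nu$ over $I_0$. For an interval $W$, write $f_W$ for the ramp in (1) that rises across $W$. Then $\operatorname{tr}f_W(A)-r$ is the average of $\nu$ over $W$. There are three cases.

(a) If $|\bar\nu|\le2$, take $W=I_0$ and $\rho=r$.

(b) If $\bar\nu>2$, slide an interval $W\supset I_0$ of length $4D$ from its leftmost to its rightmost position. Its averages of $\nu$ cover $[\bar\nu/2,\bar\nu]$, which contains a number $r2^j\ge1$. Take the corresponding $W$ and $\rho=r+r2^j$.

(c) If $\bar\nu<-2$, the same averages cover $[\bar\nu,(\bar\nu-1)/2]$. This range comes within $1/2$ of a number $-r2^j$ with $1\le r2^j\le r/2$. Take the corresponding $W$ and $\rho=r-r2^j$.

In every case, $|\operatorname{tr}f_W(A)-\rho|\le2$ and $\rho\ge r/2\ge4$. Since $s_0\ge t=T-1$, we have $W\subset[T/2,\infty)$, and therefore $\operatorname{tr}f_W(A)\le4n/T$. It follows that $\rho T\le8n$ and $(\rho,|W|)\in\mathcal G$. By (8), $\operatorname{tr}f_W(A^x)\le\rho+3$, so
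$$\frac1{|W|}\int_W\omega(s)\,\mathrm ds=x'\{f_W(A^x)-f_W(A)\}x\le O_{\rho,|W|}(x)\le8\varepsilon(x).$$
Since $\omega\ge0$ and $|W|\le2|I_0|$, the claim follows.

For $\eta\ge\delta$, the kernel in (16) is dominated by a mixture of uniform densities on the intervals $I_0$, with bounded total weight. Thus $\eta|q_x|^2\lesssim\varepsilon(x)(1+|q_x|)$, which implies (15). For $\eta<\delta$, the first bound in (15) is trivial because $\varepsilon(x)\ge\delta$. The second follows from the case $\eta=\delta$, because $\eta\operatorname{Im}q_x(s_0+\mathrm i\eta)$ is nondecreasing in $\eta$. □

**Proof of Proposition 1.** We start with (3). It is trivial for $r<8$, so let $r\ge8$ and put $\beta:=r^{-1}+n^{-1/2}$.

*Step 1: reduction to two observations.* Let $\xi_j:=x_j'\Pi_r(A_{-j})x_j-\operatorname{tr}\{\Sigma\Pi_r(A_{-j})\}$. Then
$$\widetilde V_r-V_r=\frac1n\sum_j\xi_j-\frac1n\sum_j\operatorname{tr}\big[\Sigma\{\Pi_r(A_n)-\Pi_r(A_{-j})\}\big].$$
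Each term of the second sum is bounded by 1. By (10) and (13), its $L^2$ norm is $\lesssim\ell^2\beta$. Also $\mathrm E\xi_j^2\le1$, so it remains to bound $\mathrm E\xi_1\xi_2$.

Put $A:=\sum_{j\ge3}x_jx_j'$, $x:=x_1$, $y:=x_2$, and
$$h(x,y):=y'\{\Pi_r(A^x)-\Pi_r(A)\}y,\qquad \bar h(x):=\mathrm E_yh(x,y).$$
Each $\xi_j$ has mean zero given the other observations. Hence, as is standard in stability arguments (compare Bousquet, Klochkov, and Zhivotovskiy, 2020),
$$\mathrm E\xi_1\xi_2=\mathrm E\big[\{h(x,y)-\bar h(x)\}\{h(y,x)-\bar h(y)\}\big]. \tag{17}$$
Since $|h(x,y)|\le\|y\|^2$, and $x,y$ are independent of $A$, the complement of $\mathcal E$ contributes $O(1/n)$.

From now on, fix $A$ in $\mathcal E$, so that $T\lesssim1+n/r$. By (13),
$$|\bar h(x)|\le\mathrm E_y|h(x,y)|\lesssim\ell^2(\beta+\|x\|^2/n).$$
The terms of (17) that involve $\bar h$ are therefore $\lesssim\ell^4\beta^2$. We are left with $\mathrm E|h(x,y)h(y,x)|$.

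*Step 2: large observations.* Consider the event that $T\le4$ or $\max\{\|x\|^2,\|y\|^2\}>T$. By symmetry we may restrict to $\|y\|\le\|x\|$, and then $T\lesssim B:=1+\|x\|^2$. Apply (13) to $y1\{\|y\|^2\le B\}$ with $K=B\ell$, and use $|h(y,x)|\le\|x\|^2$. The contribution of this event is
$$\lesssim\ell^2\,\mathrm E[\|x\|^2(1+\|x\|^2)]/n\lesssim\ell^2/n.$$
In Steps 3 and 4, we assume $T>4$ and restrict all expectations over $x$ and $y$ to $\|x\|^2,\|y\|^2\le T$.

*Step 3: separation of scales.* We now have $t_x\le t^*$. So $\mu_x$ is carried by $\{\operatorname{Re}z\in J\}$, and $Q_x\preceq Q:=f_{t,\delta}(A)-f_{t^*,\delta}(A)$. Define
$$u_{xy}(z):=\frac{\eta\,|b(z)-b(z+\mathrm i\eta)|^2}{|1+q_x(z)|}=\frac{\eta^3|y'G(z+\mathrm i\eta)G(z)x|^2}{|1+q_x(z)|}.$$
For $\operatorname{Re}z\in J$, it satisfies
$$u_{xy}(z)\le\eta\operatorname{Im}q_y(z)\le\|y\|^2,\qquad \mathrm E_yu_{xy}(z)\lesssim\frac{T\ell\,c_x(z)+\|x\|^2}{n}. \tag{18}$$
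The first bound follows from Cauchy–Schwarz and $\|G(z+\mathrm i\eta)y\|\le\|G(z)y\|$. The second follows from (10) with $B=T$ and from (11), since $\eta G(z+\mathrm i\eta)$ commutes with $A$ and has norm at most 1.

Next, $|\mathrm dq_x/\mathrm dz|\le\operatorname{Im}q_x/\eta\le|1+q_x|/\eta$. Hence $\eta/|1+q_x(s+\mathrm i\eta)|$ is nondecreasing in $\eta$.

For $z$ in the support of $\mu_x$, let $z_j:=s+\mathrm i2^j\eta$, and let $j^*\lesssim\ell$ be the first index with $2^{j^*}\eta\ge n^2$. Write
$$b(z)=\sum_{j<j^*}\{b(z_j)-b(z_{j+1})\}+b(z_{j^*}).$$
Cauchy–Schwarz and the monotonicity just noted give
$$\frac{\eta|b(z)|^2}{|1+q_x(z)|}\lesssim\ell\Big(\sum_{j<j^*}u_{xy}(z_j)+\|y\|^2c_x(z_{j^*})\Big),$$
where $c_x(z_{j^*})\le T/n^2\lesssim1/n$. The measure $\mathrm d\eta/\eta$ is scale-invariant, so (12) yields $|h(x,y)|\le U(x,y)+R(y)$, with
$$U(x,y):=C\ell^2\int u_{xy}\,\mathrm d\mu_x,\qquad R(y):=C\{y'Qy+\ell^2\|y\|^2/n\}.$$

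*Step 4: the product of the two influences.* We have
$$|h(x,y)h(y,x)|\le U(x,y)U(y,x)+R(y)|h(y,x)|+R(x)|h(x,y)|.$$
The matrix $Q$ has trace at most 1 and vanishes on eigenvalues above $2T$. So (10) gives $\mathrm E_yR(y)\lesssim\ell^2T/n$, while (13) gives $\mathrm E_x|h(y,x)|\lesssim\ell^2T/n$ uniformly in $y$. The last two terms thus contribute $\lesssim\ell^4\beta^2$.

The first term is $C^2\ell^4$ times the integral of $u_{xy}(z)u_{yx}(\zeta)$ against $\mu_x(\mathrm dz)\mu_y(\mathrm d\zeta)$. By symmetry in $x$ and $y$, it suffices to treat $\operatorname{Im}\zeta\le\operatorname{Im}z=\eta$. In that region, (15) and (18) give
$$u_{yx}(\zeta)\lesssim\min\big\{\|x\|^2,\ \varepsilon(x)+\sqrt{\eta\,\varepsilon(x)}\big\}.$$
This bound depends on neither $y$ nor $\zeta$. We can therefore integrate out $\zeta$, at the cost of a factor $5\ell$, and then apply the second part of (18). By (15),
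$$c_x(z)\big\{\varepsilon(x)+\sqrt{\eta\,\varepsilon(x)}\big\}\lesssim\varepsilon(x),$$
and by definition $\|x\|^4\le T\varepsilon(x)$. Integrating over $z$ gives
$$\mathrm E_{x,y}[U(x,y)U(y,x)]\lesssim\ell^7\,\frac Tn\,\mathrm E_x\varepsilon(x)\lesssim\ell^7\Big(\frac1n+\sum_{(\rho,D)\in\mathcal G}\frac{\mathrm E_xO_{\rho,D}(x)}{\rho}\Big).$$
The terms on the right are nonnegative and $\mathcal G$ is nonrandom. We may therefore drop all restrictions on $A$ and $x$ and apply (14). Since $\rho\ge r/2$ and $|\mathcal G|\lesssim\ell^2$, the result is $\lesssim\ell^{11}\{(rn)^{-1/2}+r^{-2}+n^{-1}\}$. This proves (3).

*Step 5: proof of (4).* We may assume $r\le n$, since otherwise (4) is trivial. Let $Z:=\widetilde V_r-V_r$. By (8), $\widetilde V_r\le\widehat V_r$, so $Z\le\sqrt r\,\|\widehat\Sigma-\Sigma\|_F$.

Let $V_r^*\ge V_r$ be the sum of the $r$ largest eigenvalues of $\Sigma$. The matrix $\Pi_r(A_{-1})$ maximizes $\operatorname{tr}(A_{-1}\Pi)-\delta\|\Pi\|_F^2/2$ over the convex set described after (1). Comparing it with a population projector gives
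$$\mathrm E\widetilde V_r=\mathrm E\operatorname{tr}\{\Sigma\Pi_r(A_{-1})\}\ge V_r^*-\frac{\delta r}{2(n-1)}-\sqrt{\frac r{n-1}}.$$
Hence $\mathrm E|Z|=2\mathrm E\max\{Z,0\}-\mathrm EZ\lesssim\sqrt{r/n}$. The remaining claims follow by using (4) for $r\le n^{1/3}$ and (3) otherwise. □

**Proof of Proposition 2.** Here $\Sigma=pI/k$ and $V_r=p/2$. Each sum of squares is the diagonal matrix of the category counts $N_a$. We call the diagonal entries of $\Pi_r$ weights. Without rescaling, we still have $\delta\le1$.

*Part 1.* Since $\Sigma$ is scalar, $\widetilde V_r-V_r=n^{-1}\sum_j\xi_j$ and $\bar h=0$ in (17). Raising one count cannot raise the weight of another category. So $h(x,y)h(y,x)\ge0$ always. Also $\xi_1=-1/4$ when $x_1=0$. Keeping only the pairs that fall in the same category,
$$\mathrm E(\widetilde V_r-V_r)^2\gtrsim n^{-1}+r^{-1}\,\mathrm Eh(e_1,e_1)^2.$$
Let $\lambda:=(n-2)/(4r)$ be the mean count. If $\lambda$ is below a large constant, the term $n^{-1}$ suffices.

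Otherwise, let $v$ be the median of $N_2,\dots,N_{2r}$. The weight of category 1 is 0 if $N_1<v$ and 1 if $N_1>v$. So, when $v\ge1$, the values of $h(e_1,e_1)$ at $N_1=v-1$ and at $N_1=v$ add up to 1.

Given the other counts, $N_1$ is binomial with success probability $1/(2r+1)$. By the Chebyshev and Markov inequalities, its conditional mean and $v$ are both within $C\sqrt\lambda$ of $\lambda$ with probability at least $1/2$. On this event, Stirling's formula shows that $v-1$ and $v$ each have conditional probability $\gtrsim\lambda^{-1/2}$. Thus $\mathrm Eh(e_1,e_1)^2\gtrsim\sqrt{r/n}$, which proves the first claim.

For the second claim, use the counts of the whole sample. We have $n\widehat V_r\ge\sum_{i\le r}\max\{N_{2i-1},N_{2i}\}$, so
$$\mathrm E(\widehat V_r-V_r)\ge\frac{r}{2n}\,\mathrm E|N_1-N_2|.$$
The difference $N_1-N_2$ has second moment $n/(2r)\ge1/2$ and fourth moment $\lesssim(n/r)^2$. Hölder's inequality gives $\mathrm E|N_1-N_2|\gtrsim\sqrt{n/r}$.

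*Part 2.* Let $v_r\ge v_{r+1}$ be the $r$-th and $(r+1)$-th largest counts. The quantity $n(\widehat V_r-\widetilde V_r)$ is the total weight that observations lose by being left out.

- If $v_r-v_{r+1}\ge2$, it is zero.
- If $v_r-v_{r+1}=1$, it is at least $v_r/2$, because a category with count $v_r$ falls into a tie for the last place.
- If $v_r=v_{r+1}$, it is at least $v_r$, because the tied categories have total weight at least 1 and each falls to weight 0.

Recall that $|\widehat V_r-V_r|\le\sqrt r\,\|\widehat\Sigma-\Sigma\|_F$. By Part 1 and the Paley–Zygmund and Markov inequalities, with probability bounded away from zero,
$$\widehat V_r-V_r\gtrsim\sqrt{r/n}\qquad\text{and}\qquad\|\widehat\Sigma-\Sigma\|_F\lesssim n^{-1/2}.$$
On this event, if $r^3/n$ is small enough, all counts exceed $n/(8r)$ and $\widehat V_r-V_r\le1/(32r)$. Then $\widehat V_r-\widetilde V_r$ is either zero or at least $1/(16r)$. In both cases $|\widetilde V_r-V_r|\ge\widehat V_r-V_r$.

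*Part 3.* The laws of the sample under $p=1/2$ and $p=1/2+1/(4\sqrt n)$ have bounded Kullback–Leibler divergence. Since $V_r=p/2$, Le Cam's two-point bound applies. □

**Proof of Proposition 3.** By location invariance, take $\mathrm Ex=0$. For $m\in\{n-1,n\}$ observations with mean $\bar x$, the raw and de-meaned sums of squares satisfy $A=A^\circ+vv'$, where $v:=\sqrt m\,\bar x$ and $\mathrm E\|v\|^2\le1$.

On $\mathcal E$, apply (13) to $A^\circ$ and $v$ with $K=\|v\|^2+\sqrt n\,\ell$. It shows that de-meaning the matrices changes $V_r$ and $\widetilde V_r$ by $\lesssim\ell^2(r^{-1}+n^{-1/2})$ in $L^1$. Replacing $x_j$ by $y_j:=x_j-\bar x_{-j}$ changes $\widetilde V_r$ by $O(n^{-1/2})$ in $L^1$. This proves (5) for $r\ge n^{1/3}$.

For smaller $r$, note that $A_n^\circ=A_{-j}^\circ+(1-1/n)y_jy_j'$. By (8), the de-meaned estimator is at most $\operatorname{tr}\{S\,\Pi_r(A_n^\circ)\}$, where
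$$S:=\frac1n\sum_jy_jy_j'=\frac{nA_n^\circ}{(n-1)^2}.$$
Its expectation is at least $\mathrm E\operatorname{tr}\{\Sigma\Pi_r(A_{-1}^\circ)\}$. Both $S$ and $A_{-1}^\circ/(n-1)$ are within $O(n^{-1/2})$ of $\Sigma$ in expected Frobenius norm, so Step 5 of the proof of Proposition 1 applies. □

**Proof of Proposition 4.** Put $W:=\Pi_r(A_n)-\Pi_g(A_n)$, so that $0\preceq W\preceq I$ and $\operatorname{tr}W=r-g$. Then
$$\overline V_r-V_r=(\widetilde V_g-V_g)+\operatorname{tr}\{(\widehat\Sigma-\Sigma)W\}.$$
By (3),
$$\mathrm E\max_g(\widetilde V_g-V_g)^2\lesssim\ell^{11}\sum_{0<g\le n}(gn)^{-1/2},$$
where the sum runs over the grid. This is $\lesssim\ell^{11}n^{-1/2}$ for the first grid and $\lesssim\ell^{12}n^{-2/3}$ for the second. The trace term is at most $\sqrt{r-g}\,\|\widehat\Sigma-\Sigma\|_F$ in absolute value. This settles the first grid, and the cell $g=0$ of the second.

For the remaining cells, rescale so that $B=1$. Then $\sigma\le1$, and the preceding bounds and (9) remain valid. The matrix $W$ vanishes on eigenvalues of $\widehat\Sigma$ above $2/g$. Apply (9) with $\tau=C_0\log n/g$ at each grid point. Outside an event of probability $O(1/n)$,
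$$\operatorname{tr}\{(\Sigma+\tau I)W\}\le2\operatorname{tr}\{(\widehat\Sigma+\tau I)W\}\lesssim\tau(r-g).$$
Using (9) again, and $r-g\lesssim\sqrt g\,n^{1/6}$,
$$|\operatorname{tr}\{(\widehat\Sigma-\Sigma)W\}|\lesssim\frac{(r-g)\log n}{\sqrt{gn}}\lesssim n^{-1/3}\log n.$$
On the exceptional event, the trace term is at most 1 in absolute value. □

**Proof of Proposition 5.** For $\Omega\in\mathcal W$, a jump $w_{r+1}>w_r$ requires an eigenvalue gap of at least $\delta$. So $r\le n$, and $\Pi_r(A_n)$ is the usual projector. Summation by parts gives
$$\operatorname{tr}(\Omega\Sigma)=w_k\operatorname{tr}\Sigma-\sum_r(w_{r+1}-w_r)V_r.$$
Up to a term free of $\Omega$, the criterion (7) therefore differs from $\mathcal L(\Omega)$ by at most $(|\operatorname{tr}\widehat\Sigma-\operatorname{tr}\Sigma|+M)/a$, uniformly on $\mathcal W$. The excess loss of its minimizer is at most twice this. The result follows from Proposition 4 and $\mathrm E|\operatorname{tr}\widehat\Sigma-\operatorname{tr}\Sigma|\le n^{-1/2}$. □
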